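# Period-Wise Bias Correction for Fluid Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-corrected arrival rate is a demand profile whose fluid solution is optimal for a stochastic newsvendor network. Existing constructions compute the rate of each period from the demand distributions of all periods. We ask whether it can instead be, like an ordinary arrival rate, a statistic of the demand in its own period. It cannot: with two or more periods, no network in which capacity is worth buying admits such a correction.

We then determine what this restriction costs. Suppose there are $T$ periods, each resource serves at most $d$ customer classes, and penalties are at most $\kappa$ times service costs. The best cost ratio that period-wise statistics can guarantee is $\Theta\big(\min\{\kappa,\ d+\sqrt{d\min\{T,\kappa\}}\}\big)$. For dedicated resources we find the exact ratio, which is $(1+\sqrt T)/2$ when $\kappa>T$. The statistics attaining these bounds are explicit averages of marginal quantiles. The lower bound holds even for statistics that use the joint distribution of all classes and change arbitrarily from period to period. Randomizing the quantile level removes the dependence on $T$ and $\kappa$.

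## 1. Introduction

In the single-item newsvendor problem with unit cost $c$, penalty $p>c$ and demand $D\sim F$, the cost $cb+p\,\mathbb E(D-b)^+$ is minimized at $F^{-1}(1-c/p)$. A planner who treats this quantile as the true demand therefore orders correctly.

In a multi-period newsvendor network, one capacity vector $b$ must serve demand vectors $D_t\sim F_t$ over $T$ periods. Writing $\pi(b,v)$ for the lost-demand cost of one period with demand $v$, the problem is

$$\min_{b\ge0}\ J(b):=c^\top b+\frac1T\sum_{t=1}^T\mathbb E\,\pi(b,D_t).\tag{P1}$$

### 1.1 Connection between (P1) and corrected arrival rates

Fluid approximation replaces each $D_t$ by a deterministic rate $\lambda_t$ and solves the linear program

$$\min_{b\ge0}\ J_\lambda(b):=c^\top b+\frac1T\sum_{t=1}^T\pi(b,\lambda_t).\tag{P2}$$

The usual choice $\lambda_t=\mathbb E D_t$ is biased. Er and Liu (2025) call a profile *decision-corrected* if the solution of (P2) solves (P1). They characterize when such a profile exists and show how to construct it.

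### 1.2 Why a period-wise correction?

Er and Liu (2025, Section 3.2) introduce the corrected rate $\lambda_t$ as a summary statistic of $D_t$. Their formal definition allows more, and their constructions use this freedom. The general algorithm first solves an empirical version of (P1), and the quantile formula pools all periods. Thus the corrected rate for 3 p.m. can change when only the demand at 9 a.m. changes.

A statistic of $D_t$ alone could be estimated and revised one period at a time, without solving (P1). It is also reasonable to hope for one, since (P1) is a sum of one-period terms. This leads to the following question:

***Can the bias of the fluid approximation be corrected one period at a time? If not, which statistic comes closest, and how close does it come?***

Our contributions are as follows.

- Exact period-wise correction is impossible in every nontrivial network once $T\ge2$. This includes the networks in which Er and Liu show that a corrected profile always exists.
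- For dedicated resources we obtain the exact minimax cost ratio and a statistic that attains it.
- For general networks we determine the minimax ratio up to a universal constant, jointly in $d$, $\kappa$ and $T$. When all periods use the same statistic, we also obtain the leading constant.
- A randomized period-wise statistic has expected ratio at most $d(d+2)$, so the square-root loss is specific to deterministic statistics.

Section 2 reviews related work and Section 3 sets up the model. Section 4 establishes the limits of period-wise correction, and Section 5 gives the methods that attain them. Section 6 evaluates the bounds numerically and Section 7 concludes. Proofs are in the appendices.

## 2. Literature Review

### 2.1 Point forecasts for two-stage problems

*Optimal point forecasts.* Homem-de-Mello et al. (2024) give conditions under which one scenario reproduces an optimal two-stage decision. Schutte et al. (2025) study when this fails and propose richer proxies. Er and Liu (2025) treat the newsvendor networks of Van Mieghem and Rudi (2002) and Harrison and Zeevi (2005). In these works the forecast may depend on the whole distribution, so our impossibility result does not contradict them.

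*Tail averages and sampling.* Our statistics belong to two known families: conditional value-at-risk (Rockafellar and Uryasev 2000) and its trimmed version (Cont et al. 2010). What is new is the choice of levels and the guarantees. Our randomized rule is related in spirit to boosted sampling (Gupta et al. 2004).

### 2.2 Decisions from local summaries

*Distributed facility location.* The closest mathematical work concerns districts that each report one point on a line, after which a center selects one report. Filos-Ratsikas and Voudouris (2021) show that the best ratio for total distance lies between 2 and 3. Filos-Ratsikas et al. (2023) close the gap at 2 by averaging the middle half of each district and taking the median report. The idea that a trimmed mean beats a quantile in two-level aggregation is theirs.

In our terms, their mechanism concerns one item with equal overage and underage costs. Proposition 1 extends it to unequal costs, and Theorem 3 treats networks. Later work, such as Deligkas et al. (2026), studies strategyproof variants with several facilities.

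*Communication lower bounds.* The proof of Theorem 1 uses a rectangle argument of the kind standard in communication complexity. The proof of Theorem 3 hides important classes among decoys, an idea used for simultaneous allocation protocols by Dobzinski et al. (2014). Their bounds do not apply here, because a real-valued forecast can encode arbitrarily many bits. We must instead bound what the linear program (P2) does with a forecast.

## 3. Two-Stage Decision-Making Model

### 3.1 Problem setup

There are $n$ customer classes and $m$ resource pools, with penalties $p>0$ and per-period costs $c>0$. Job $j$ serves class $i(j)$ from pool $h(j)$ and uses $a_j>0$ units of capacity per unit of demand. Every class has a job, and each class–pool pair has at most one. The only nonzero entries in column $j$ of the matrices $R$ and $A$ are $R_{i(j)j}=1$ and $A_{h(j)j}=a_j$. The one-period cost is

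$$\pi(b,v)=\min\{p^\top(v-Rx):\ x\ge0,\ Ax\le b,\ Rx\le v\}.$$

An *instance* is a sequence $F_1,\dots,F_T$ of distributions on $\mathbb R^n_+$ with bounded support, and $J^*$ is its optimal value in (P1). We write $F_{ti}$ for the marginal distribution function of class $i$ and $\bar F_{ti}=1-F_{ti}$. Quantiles are $F_{ti}^{-1}(u)=\inf\{x\ge0:F_{ti}(x)\ge u\}$, which is zero for $u\le0$. Define

$$\gamma_i=\min_{j:\,i(j)=i}c_{h(j)}a_j,\qquad \kappa_i=p_i/\gamma_i,\qquad \tau_i=\min\{T,\kappa_i\}.$$

For an integer $d\ge1$ and $\kappa>1$, let $\mathcal N(d,\kappa)$ be the set of networks in which each pool serves at most $d$ classes and every $\kappa_i\le\kappa$. Put $\tau=\min\{T,\kappa\}$. A network is *dedicated* if each pool serves one class.

### 3.2 Period-wise fluid approximation

**Definition 1 (Period-wise rule).** A *period-wise rule* is a sequence of maps $\Phi_1,\dots,\Phi_T$ from distributions to $\mathbb R^n_+$, producing the rates $\lambda_t=\Phi_t(F_t)$. The maps may depend on the network and on $T$. The rule is *homogeneous* if they are all equal. Its *ratio* is the least $r\in[1,\infty]$ such that $J(\hat b)\le rJ^*$ for every instance and every optimal solution $\hat b$ of (P2).

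No continuity or monotonicity is assumed, and a rule may forecast demand for a class that has none. Let $\rho(\mathcal G,T)$ be the infimum of the ratio over all rules for the network $\mathcal G$, and let

$$\rho(d,\kappa,T)=\sup_{\mathcal G\in\mathcal N(d,\kappa)}\rho(\mathcal G,T).$$

Define $\rho^{\rm hom}(d,\kappa,T)$ in the same way using homogeneous rules.

**Example 1 (Means and quantiles).** Take one class and one pool with $c=a=1$ and $p=\kappa>T$. Then (P2) buys $\max_t\lambda_t$.

If every $D_t$ is Bernoulli$(1/2)$, the mean forecast costs $1/2+\kappa/4$, whereas $J^*\le1$.

Now use the $(1-\beta)$-quantile, with $0<\beta<1$. If every $D_t$ is Bernoulli$(\beta)$, nothing is bought and the cost is $\kappa\beta$. If one period is Bernoulli$(q)$ with $q>\beta$ and the others are empty, one unit is bought although $J^*\le\kappa q/T$. Hence the ratio is at least $\max\{\kappa\beta,\,T/(\kappa\beta)\}\ge\sqrt T$. For the critical fractile $\beta=1/\kappa$ it is at least $T$. ∎

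## 4. Existence of Period-Wise Corrections

### 4.1 Non-existence of an exact correction

If every $\kappa_i\le1$, buying nothing is always optimal. In every other network, exact correction fails.

**Theorem 1 (Non-existence).** *Let $T\ge2$ and suppose that some $\kappa_i>1$. For every period-wise rule there is an instance on which no basic optimal solution of the linear program (P2) is optimal for (P1).*

### 4.2 Best possible correction for dedicated resources

For $T\ge2$ and $\kappa>1$, define

$$\alpha=\frac T\kappa,\quad k=\lceil\alpha\rceil,\quad \underline k=\lfloor\alpha\rfloor,\quad \sigma=\sqrt{\frac{T-\underline k}{k}},\quad \eta=1-\frac{\underline k}{\alpha},\quad \zeta=\frac{\sigma+\eta}{\sigma(1+\sigma)}.\tag{1}$$

**Theorem 2 (Exact minimax ratio).** *For every dedicated network $\mathcal G$ and every $T\ge2$, we have $\rho(\mathcal G,T)=\max_i r^*(\kappa_i,T)$, where $r^*(\kappa,T)=1$ for $\kappa\le1$ and otherwise*

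$$r^*(\kappa,T)=\frac{(1+\sigma)^2}{1+2\sigma+\eta}.$$

In particular,

$$r^*=\frac{1+\sqrt T}{2}\quad\text{if }\kappa>T,\qquad\quad r^*=1+\frac{\kappa-1}{1+2\sqrt{\kappa-1}}\quad\text{if }T/\kappa\text{ is an integer}.$$

The second value is also the limit as $T\to\infty$. The errors made in different periods therefore do not average out over a long horizon.

### 4.3 Best possible correction in general networks

**Theorem 3 (Minimax ratio for networks).** *Let $d\ge1$, $\kappa>1$ and $T\ge1$.*

**(A)** *We have*

$$10^{-9}\min\{\kappa,\ d+\sqrt{d\tau}\}\ \le\ \rho(d,\kappa,T)\ \le\ \rho^{\rm hom}(d,\kappa,T)\ \le\ \min\{\kappa,\ d+\tfrac12\sqrt{d\tau}\}.$$

*The lower bound holds however ties in (P2) are broken.*

**(B)** *Let $\underline\tau=T/\lceil T/\kappa\rceil$. If $d\le\kappa$, then $\rho^{\rm hom}\ge\frac12\sqrt{d\underline\tau}+d/4$. If $d\ge\kappa$, then $\rho^{\rm hom}=\kappa$.*

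The constant in (A) has not been optimized. When $T\le\kappa$ or $T/\kappa$ is an integer, $\underline\tau=\tau$, so for $d\le\kappa$ we obtain

$$\rho^{\rm hom}=\tfrac12\sqrt{d\tau}+\Theta(d).$$

The zero forecast has ratio at most $\kappa$. Once $d\ge\kappa$, no homogeneous rule has a better worst case than buying nothing.

**Remark 1 (Source of the loss).** The pooled quantile of Er and Liu, applied to each class at cost $\gamma_i$, has ratio at most $d$ on every network (Appendix A). The term $\sqrt{d\tau}$ is thus the cost of treating periods separately. Flexibility multiplies this cost by $\sqrt d$.

## 5. Correction Method for Fluid Approximation

Each rate is an average of marginal quantiles over a band of tail probabilities.

**Algorithm 1: Period-wise correction**

**Input:** the network, the horizon $T$ and the marginals $F_{ti}$.

**Step 1.** Choose a band $[q_i^-,q_i^+]$ for each class, using one of two options.

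- *(a) Dedicated network, $T\ge2$.* If $\kappa_i\le1$, set $\lambda_{ti}=0$ for all $t$. Otherwise evaluate (1) at $\kappa_i$ and set
$$q_i^-=\frac\alpha k\,\zeta^2,\qquad q_i^+=\frac\alpha k\Big(\zeta+\frac{1-\zeta}{\sigma}\Big).$$
- *(b) Any network.* Set $q_i^-=0$ and $q_i^+=\beta_i:=\dfrac{2}{\kappa_i}\sqrt{\dfrac{\tau_i}{d}}$.

**Step 2.** For each class with a band and each period, return
$$\lambda_{ti}=\frac1{q_i^+-q_i^-}\int_{q_i^-}^{q_i^+}F_{ti}^{-1}(1-q)\,dq.$$

**Theorem 4 (Guarantees for Algorithm 1).** *Option (a) has ratio at most $\max_i r^*(\kappa_i,T)$. Option (b) has ratio at most $d+\frac12\sqrt{d\tau}$ on every network in $\mathcal N(d,\kappa)$.*

These guarantees do not depend on $n$, on $m$ or on the dependence between classes. They also hold when no decision-corrected profile exists.

The same analysis applies to the overage–underage objective.

**Proposition 1 (Mismatch cost).** *Consider one item with $c=a=1$, $p=\kappa>1$ and $T/\kappa$ an integer. Measure ratios by*

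$$\tilde J(b)=\frac1T\sum_t\mathbb E\big[(b-D_t)^++(\kappa-1)(D_t-b)^+\big].$$

*The best ratio of a period-wise rule is $1+\kappa/(2\sqrt{\kappa-1})$. It is attained by the band $[\zeta^2,\,1-(1-\zeta)^2]$, where $\zeta=1/(1+\sqrt{\kappa-1})$.*

At $\kappa=2$ this gives the value 2 and the middle-half average of Filos-Ratsikas et al. (2023).

The lower bounds use the fact that each period's forecast is determined by its distribution. One random number per period avoids them.

**Theorem 5 (Randomized correction).** *Let $\xi_1,\dots,\xi_T$ be independent and uniform on $(0,1)$, and set*

$$\lambda_{ti}=(d+1)\,F_{ti}^{-1}(1-\xi_t\tau_i/\kappa_i).$$

*On every network in $\mathcal N(d,\kappa)$ and every instance, any measurable choice of an optimal solution $\hat b$ of (P2) satisfies $\mathbb E J(\hat b)\le d(d+2)J^*$.*

## 6. Numerical Illustration

The first patient type in the experiments of Er and Liu has a dedicated resource with $T=24$, $cT=50$ and $p=140$, so $\kappa=67.2$. Option (a) averages each hour's demand between approximately its 86.9th and 98.5th percentiles. The table evaluates Example 1 and Theorem 2. Its entries are worst-case ratios over distributions, not simulation results.

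| Forecast | Worst-case ratio |
|---|---|
| Hourly critical fractile | at least 24 |
| Hourly mean | at least 17.3 |
| Any fixed hourly quantile | at least 4.89 |
| Algorithm 1(a), the best period-wise rule | $(1+\sqrt{24})/2\approx2.95$ |
| Pooled quantile, which uses all periods | 1 |

## 7. Conclusion

A decision-corrected arrival rate must in general depend on the whole planning horizon. If each period is summarized separately, an explicit average of quantiles is minimax optimal for dedicated resources. In general networks, the better of a tail average and the zero forecast is optimal up to a constant.

We have not determined the leading constant for non-homogeneous rules in flexible networks, or the best dependence on $d$ for randomized rules. The hard instances for Theorems 2 and 3 have bursty demand, so narrower families of distributions may allow better ratios.

## Appendix A. Preliminary Lemmas

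Integrals without limits are over $x\in[0,\infty)$. Since $\int\mathbf 1\{\bar F(x)>q\}\,dx=F^{-1}(1-q)$, Step 2 of Algorithm 1 returns $\int\phi(\bar F)$, where $\phi$ is 0 below $q^-$, is 1 above $q^+$, and is linear in between.

**Lemma 1 (Rearrangement).** *Let $w:[0,\infty)\to[0,1]$ be measurable with bounded support, let $\lambda=\int w$, and let $f\ge0$ be bounded.*

*(a) If $f$ is nondecreasing, then $\int_0^\lambda f\le\int wf$.*

*(b) If $f$ is nonincreasing with bounded support, then $\int_\lambda^\infty f\le\int(1-w)f$.*

*Proof.* The function $u=w-\mathbf 1_{[0,\lambda)}$ has integral zero, is nonpositive before $\lambda$ and is nonnegative afterwards. Hence $\int uf=\int u\cdot(f-f(\lambda))$ is nonnegative in (a) and nonpositive in (b). ∎

Let $M_i(b)=\sum_{j:\,i(j)=i}b_{h(j)}/a_j$, the most that class $i$ can be served in one period.

**Lemma 2 (Comparison with separate classes).** *Suppose each pool serves at most $d$ classes. Then:*

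*(a) $\sum_i\gamma_iM_i(b)\le d\,c^\top b$.*

*(b) $\sum_ip_i(v_i-M_i(b))^+\le\pi(b,v)\le\sum_ip_i(v_i-M_i(b)/d)^+$.*

*(c) $\pi(b,v)\le\pi(b,v')+p^\top(v-v')^+$.*

*(d) For each $y\in\mathbb R^n_+$ there is a $b$ with $c^\top b=\gamma^\top y$ and $\pi(b,v)\le p^\top(v-y)^+$ for all $v$.*

*Proof.* Part (a) follows from $\gamma_{i(j)}/a_j\le c_{h(j)}$. The lower bound in (b) follows from the meaning of $M_i$. For the upper bound, reserve a $1/d$ share of each pool for each of its classes. For (c), take an optimal allocation for $v'$ and scale down the service of any class that exceeds $v_i$. For (d), buy $y_i$ units of service for class $i$ through its cheapest job. ∎

Put $Z_i(x)=\frac{\kappa_i}T\sum_t\bar F_{ti}(x)$, a nonincreasing function. Serving class $i$ alone at level $y$ costs

$$\gamma_i\Big(y+\int_y^\infty Z_i\Big),\qquad\text{with minimum }\ \gamma_i\int\min\{1,Z_i\}.\tag{2}$$

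Take $y=M_i(b^*)$, where $b^*$ solves (P1). Lemma 2(a) and (b) give

$$\sum_i\gamma_i\int\min\{1,Z_i\}\le dJ^*.\tag{3}$$

For any profile $\lambda$ and any optimal solution $\hat b$ of (P2), Lemma 2(c) gives

$$J(\hat b)\le\min_bJ_\lambda(b)+\frac1T\sum_{t,i}p_i\,\mathbb E(D_{ti}-\lambda_{ti})^+.\tag{4}$$

To obtain Remark 1, let $\lambda_{ti}$ be the minimizer of (2) in every period, and combine (4), Lemma 2(d) and (3).

## Appendix B. Proof of Theorem 1

Suppose that on every instance some basic optimal solution of (P2) solves (P1). The right-hand side of this linear program is linear in $\lambda$. For each of its finitely many bases, the quantity $c^\top b$ is therefore a linear function of $\lambda$.

Fix $i$ with $\kappa_i>1$ and give all other classes zero demand. For $u,v\in[1,\kappa_i/(\kappa_i-1))$, let the demand of class $i$ be uniform on $[0,u]$ in period 1 and uniform on $[0,v]$ in the other periods. By (2), every optimal solution of (P1) has $c^\top b=\gamma_i\,y(u,v)$, where

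$$y(u,v)=\frac{(1-1/\kappa_i)\,T}{1/u+(T-1)/v}<1.$$

Color $(u,v)$ by a basis whose solution is optimal for both problems. A finite coloring of an infinite grid contains a monochromatic rectangle $\{u,u'\}\times\{v,v'\}$ with $u<u'$ and $v<v'$. To see this, fix more rows than there are colors and choose two columns with the same color pattern on those rows.

The rate $\lambda_1$ depends only on $u$, and the other rates depend only on $v$. Linearity on the rectangle gives

$$y(u,v)+y(u',v')=y(u,v')+y(u',v).$$

This is impossible, because $\partial^2y/\partial u\,\partial v>0$ when $T\ge2$. ∎

## Appendix C. Dedicated Resources

### Proof of Theorem 2 and of Theorem 4, option (a)

Both (P1) and (P2) separate by class, and their optimal solutions use only cheapest jobs. A zero forecast is optimal when $\kappa_i\le1$. For the lower bound, we may give zero demand to all classes but one. It therefore suffices to treat one class with $\gamma=1$ and $\kappa>1$.

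Write $\lambda_{(1)}\ge\dots\ge\lambda_{(T)}$ for the sorted rates. The fluid objective has right derivative $1-\#\{t:\lambda_t>y\}/\alpha$, so its optimal set is $[\lambda_{(\underline k+1)},\lambda_{(k)}]$. This is a single point unless $\alpha$ is an integer.

Put $z_t=k\bar F_t/\alpha$, so that $Z=\frac1k\sum_tz_t$. Let $y^*$ minimize $J$. Then $y^*\le J^*=\int\min\{1,Z\}$.

**Two identities.** We first check that $\sigma^2>\eta$. If $\alpha$ is an integer, then $\eta=0$. If $\underline k=0$, then $\sigma^2=T>1=\eta$. Otherwise $\eta<1/k\le\sigma^2$. It follows that $0<\zeta<1$.

Let $\theta=r^*-1$ and $\Delta=(1-\zeta)(\zeta+1/\sigma)$. From (1),

$$\theta\Delta=(1-\zeta)^2,\qquad \sigma^2\zeta-\eta=\sigma(1-\zeta),\qquad \zeta^2+\Delta=\zeta+\frac{1-\zeta}\sigma.$$

For the line $\Lambda(z)=(z-\zeta^2)/\Delta$, expansion gives

$$\theta z-\Lambda(z)(1-z)=\frac{(z-\zeta)^2}{\Delta},\qquad \theta-(1-\Lambda(z))(\sigma^2z-\eta)=\frac{\sigma^2(z-\zeta)^2}{\Delta}.\tag{5}$$

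Let $\psi$ be $\Lambda$ truncated to $[0,1]$. Option (a) returns $\lambda_t=\int\psi(z_t)$. Since $\psi\le\Lambda^+$ and $1-\psi\le(1-\Lambda)^+$, for $z\ge0$ we have

$$\psi(z)(1-z)^+\le\theta\min\{1,z\},\qquad (1-\psi(z))(\sigma^2z-\eta)^+\le\theta.\tag{6}$$

**Upper bound.** Let $y$ be a fluid optimum. Suppose first that $y>y^*$, and take a set $I$ of $k$ periods with $\lambda_t\ge y$. By Lemma 1(a), (6) and concavity of $\min\{1,\cdot\}$,

$$J(y)-J^*=\int_{y^*}^y(1-Z)\le\frac1k\sum_{t\in I}\int_{y^*}^{\lambda_t}(1-z_t)^+\le\frac\theta k\sum_{t\in I}\int\min\{1,z_t\}\le\theta J^*.$$

Now suppose that $y<y^*$, and take a set $I$ of $T-\underline k=k\sigma^2$ periods with $\lambda_t\le y$. Bounding $\bar F_t$ by 1 in the other periods gives $Z-1\le|I|^{-1}\sum_{t\in I}(\sigma^2z_t-\eta)$. Apply Lemma 1(b) to $f=(\sigma^2z_t-\eta)^+\mathbf 1_{[0,y^*)}$ and use (6):

$$J(y)-J^*=\int_y^{y^*}(Z-1)\le\frac1{|I|}\sum_{t\in I}\int_0^{y^*}(1-\psi(z_t))(\sigma^2z_t-\eta)^+\le\theta y^*\le\theta J^*.$$

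**Lower bound.** Fix any rule. Let $G$ be the Bernoulli$(\alpha\zeta/k)$ distribution, let $v_t=\Phi_t(G)$, and put $y^\circ=\Lambda(\zeta)=\sigma\zeta/(1+\sigma\zeta)\in(0,1)$.

Suppose at least $k$ periods have $v_t\ge y^\circ$. Give $k$ of them the distribution $G$ and leave the rest empty. Some fluid optimum is at least $y^\circ$. Here $Z=\zeta$ on $[0,1)$, so $J^*=\zeta$ and $J$ is increasing. By (5), the cost is at least $\zeta+y^\circ(1-\zeta)=(1+\theta)J^*$.

Otherwise, at least $T-k+1\ge T-\underline k$ periods have $v_t<y^\circ$. Give $T-\underline k$ of them the distribution $G$, and give the rest deterministic demand 1. Some fluid optimum is below $y^\circ$. Here $Z=1+\sigma^2\zeta-\eta>1$ on $[0,1)$, so $J^*=1$. By (5), the cost exceeds $1+(1-y^\circ)(\sigma^2\zeta-\eta)=1+\theta$. ∎

### Proof of Proposition 1

Now $\eta=0$, $\sigma^2=\kappa-1$ and $z_t=\bar F_t$. The objectives $J$ and $\tilde J$ differ by a constant, and the minimum of $\tilde J$ is

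$$\tilde J^*=\frac1T\sum_t\Big[\int_0^{y^*}(1-z_t)+\sigma^2\int_{y^*}^\infty z_t\Big].$$

Let $\psi$ rise linearly from 0 to 1 over the stated band. Apply the inequality $(z-\zeta^2)(1-z)\le(1-\zeta)^2z$ to $(z,\zeta)$ and to $(1-z,1-\zeta)$. For $z\in[0,1]$ this gives

$$\psi(z)(1-z)\le\frac{\sigma z}2,\qquad (1-\psi(z))z\le\frac{1-z}{2\sigma}.$$

Repeat the two cases of the upper bound, using $f=(1-z_t)\mathbf 1_{[y^*,\infty)}$ in the first. The excess costs are at most

$$\frac\sigma{2k}\sum_{t\in I}\int_{y^*}^\infty z_t\qquad\text{and}\qquad\frac1{2\sigma k}\sum_{t\in I}\int_0^{y^*}(1-z_t),$$

respectively. Each is at most $\kappa\tilde J^*/(2\sigma)$.

For the lower bound, use the same two instances with $y^\circ=1/2$. The first has $\tilde J^*=\sigma^2\zeta/\kappa$ and excess at least $(1-\zeta)/2$. The second has $\tilde J^*=\sigma^2(1-\zeta)/\kappa$ and excess at least $\sigma^2\zeta/2$. Since $1-\zeta=\sigma\zeta$, both relative excesses are at least $\kappa/(2\sigma)$. ∎

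## Appendix D. Upper Bounds for General Networks

### Proof of Theorem 4, option (b)

Let $b^*$ solve (P1) and write $M_i=M_i(b^*)$. Apply Lemma 2(d) with $y_i=M_i$ if $\kappa_i\le T$, and with $y_i=M_i+\sum_t(\lambda_{ti}-M_i)^+$ otherwise. This gives

$$\min_bJ_\lambda(b)\le\sum_i\gamma_iM_i+\frac1T\sum_{t,i}p_i\frac{\tau_i}{\kappa_i}(\lambda_{ti}-M_i)^+.$$

Here $\lambda_{ti}=\int\min\{1,\bar F_{ti}/\beta_i\}$. Lemma 1(a) with $f=\mathbf 1_{[M_i,\infty)}$ yields

$$(\lambda_{ti}-M_i)^+\le\mathbb E(D_{ti}-M_i)^+/\beta_i.$$

Lemma 1(b) with $f=\bar F_{ti}$, together with $q(1-q/\beta_i)\le\beta_i/4$, yields

$$\mathbb E(D_{ti}-\lambda_{ti})^+\le\beta_iM_i/4+\mathbb E(D_{ti}-M_i)^+.$$

Substituting these bounds and the value of $\beta_i$ into (4),

$$J(\hat b)\le\Big(1+\tfrac12\sqrt{\tau/d}\Big)\sum_i\gamma_iM_i+\Big(1+\tfrac12\sqrt{d\tau}\Big)\frac1T\sum_{t,i}p_i\,\mathbb E(D_{ti}-M_i)^+.$$

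By Lemma 2(a) and (b), this is at most $(d+\frac12\sqrt{d\tau})J^*$. ∎

Every feasible allocation satisfies $p^\top Rx\le\kappa\,c^\top b$. Hence $J(0)\le\kappa J^*$, and the zero forecast has ratio at most $\kappa$. This completes the upper bound in Theorem 3(A).

### Proof of Theorem 5

Write $X_{ti}=\lambda_{ti}/(d+1)$, $\alpha_i=T/\kappa_i$ and $w_i=\max\{1,\alpha_i\}$. The count $N_i(x)=\#\{t:X_{ti}>x\}$ is a sum of independent Bernoulli variables with means $\min\{1,w_i\bar F_{ti}(x)/\alpha_i\}$. In particular, $\mathbb EN_i\le w_iZ_i$.

Put $y_i=M_i(\hat b)/d$. The two sides of Lemma 2(b) give

$$J(\hat b)\le c^\top\hat b+\sum_i\gamma_i\int_{y_i}^\infty Z_i,\qquad J_\lambda(\hat b)\ge c^\top\hat b+\sum_i\gamma_i\int_{y_i}^\infty\frac{2N_i}{\alpha_i},$$

where the second uses $((d+1)X-dy)^+\ge2(X-y)^+$. Bounding $J_\lambda(\hat b)=\min_b J_\lambda(b)$ by Lemma 2(d) and (2), we obtain

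$$J(\hat b)\le\sum_i\gamma_i\int\Big[(d+1)\min\{1,N_i/\alpha_i\}+(Z_i-2N_i/\alpha_i)^+\Big].\tag{7}$$

Fix $i$ and $x$ and drop them from the notation. Because $N$ is an integer, $\min\{1,N/\alpha\}=\min\{1,N/w\}$. The expectation of this quantity is at most $\min\{1,Z\}$.

A period with $w\bar F_t/\alpha\ge1$ is counted in $N$ almost surely, so it contributes negatively to $Z-2N/\alpha$. Let $Z'$ and $N'$ be the sums over the remaining periods. Then $\mathbb EN'=wZ'$ and $\operatorname{Var}N'\le wZ'$. If $Z'=0$, the positive part in (7) vanishes. Otherwise

$$Z-2N/\alpha\le Z'-2N'/w\le(N'/w-Z')^2/Z',$$

and the last expression has expectation at most $1/w\le1$. The positive part is also at most $Z$, so its expectation is at most $\min\{1,Z\}$. Taking expectations in (7) and using (3) proves the theorem. ∎

## Appendix E. Lower Bounds in Theorem 3

For a vector $v\ge0$, write $|v|=\sum_iv_i$ and $v(S)=\sum_{i\in S}v_i$. Let $\delta_0$ be the distribution of zero demand. All capacity requirements in this appendix equal 1.

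### E.1 Proof of part (B)

Take $d$ classes with penalty $\kappa$, a dedicated pool of cost 1 for each, and a pool of cost $1+\varepsilon$ serving all of them. Consider a homogeneous rule $\Phi$ with finite ratio $r$. The instance with no demand forces $\Phi(\delta_0)=0$.

Under the distribution $G$, with probability $Q$ one uniformly chosen class has demand 1, and otherwise there is no demand. Put $v=\Phi(G)$ and $s=\frac1d\sum_i\min\{v_i,1\}$. Give $k'\ge\lceil T/\kappa\rceil$ periods the distribution $G$ and leave the rest empty.

Buying $v$ from the dedicated pools is optimal for (P2), because total capacity $K$ has fluid cost at least $K+(|v|-K)^+\ge|v|$. Comparing its true cost with buying nothing, or with buying one flexible unit, gives

$$ds+(1-s)\kappa Qk'/T\le r\min\{\kappa Qk'/T,\ 1+\varepsilon\}.$$

With $Q=1$ and $k'=T$, we get $(1+\varepsilon)r\ge\min\{d,\kappa\}$. As $\varepsilon\to0$, this settles the cases $d\ge\kappa$ and $\underline\tau\le d\le\kappa$.

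If $d<\underline\tau$, put $\omega=\sqrt{d\underline\tau}$ and $Q=\omega/\kappa\le1$. The choice $k'=\lceil T/\kappa\rceil$ gives $r\ge s\omega$. The choice $k'=T$ gives $(1+\varepsilon)r\ge\omega-s(\omega-d)$. Eliminating $s$,

$$(1+\varepsilon)r\ge\frac{\omega^2}{2\omega-d}\ge\frac\omega2+\frac d4.$$

Let $\varepsilon\to0$. ∎

### E.2 Proof of part (A)

A non-homogeneous rule can rotate its forecasts among classes and so induce the purchase of a flexible pool. To defeat it, we hide a set of classes on which its forecasts are small. We then add a few periods whose forecasts leave capacity idle at other times, so that (P2) has no reason to buy much capacity for the hidden classes.

**Reductions.** Let $g=\lfloor\min\{d,\kappa\}/3\rfloor$ and $\Psi=\min\{\kappa,d+\sqrt{d\tau}\}$.

If $g<80$, then $\Psi\le256\sqrt\tau$, and the claim is trivial for $T=1$. For $T\ge2$, take one item with penalty ratio $\kappa'\in(\max\{1,\kappa/2\},\kappa]$ such that $T/\kappa'$ is not an integer. There are then no ties. With (1) evaluated at $\kappa'$, Theorem 2 gives a ratio of at least $(1+\sigma)/2\ge\frac12\sqrt{T/k}\ge\sqrt\tau/4$, which suffices.

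Now assume $g\ge80$ and set

$$r=10^{-8}(g+\sqrt{g\tau}),\qquad L=\lfloor\kappa/300\rfloor,\qquad Q=1000\,r/\kappa.$$

Then $10^{-9}\Psi\le r\le2\cdot10^{-8}\kappa$. We may assume $r\ge1$. It follows that $Q\le1$, $L-1\ge\kappa/400$ and $r/(L-1)\le8\cdot10^{-6}$.

**The network.** The classes form an array with $g$ rows and $L$ columns, and each has penalty $\kappa$. As in Bassamboo et al. (2010), pools are indexed by sets of classes. Every nonempty set of $s\le3g$ classes is a pool, with cost

$$C(s)=1+s/g+(s/g)^2.$$

This network lies in $\mathcal N(d,\kappa)$. We have $C(g)=3$, and $1/g\le C(s+1)-C(s)\le7/g$ for $0\le s<3g$. A *transversal* is a set containing exactly one class from each row.

**Lemma 3 (Structure of fluid optima).** *Let $\hat b$ solve (P2) on this network, and let $K=|\hat b|$.*

*(a) For each transversal $S$, at most $3T/\kappa$ periods have $\lambda_t(S)>K$. At most $T/100$ periods have $|\lambda_t|>K$.*

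*(b) Every purchased pool has at most $T$ classes and fewer than $2g$ classes.*

*(c) Let $U$ be a transversal and let $\epsilon>0$. Suppose each period satisfies either (i) $\lambda_t(U)\le\epsilon$, or (ii) $\max_{i\in U}\lambda_{ti}\le\epsilon$ and $|\lambda_t|\le K/3$. Then $\sum_{i\in U}M_i(\hat b)\le24g\epsilon$.*

*Proof.* Fix an optimal allocation.

(a) If more than $3T/\kappa$ periods had unserved demand in $S$, adding a little of pool $S$ would lower the cost. This proves the first claim. The $L$ columns are transversals covering all classes, so at most $3LT/\kappa\le T/100$ periods have any unserved demand.

(b) View a pool's capacity as an interval, divided in each period among the classes served and idleness. Each piece of the common refinement serves at most $T$ classes over the horizon. If the pool had more than $T$ classes, each piece could be replaced by a cheaper pool or discarded. Also, a unit of a pool of size $s\ge2g$ can be replaced by one unit each of two pools of sizes $g$ and $s-g$ that partition it. This changes the cost by $1-2(s-g)/g<0$.

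(c) Assume $K>0$ and put $\nu=\min\{1,3\epsilon/K\}$. Modify $\hat b$ in three steps, temporarily allowing an empty pool at cost $C(0)=1$.

1. Delete the classes of $U$ from every pool. This saves at least $\frac1g\sum_{i\in U}M_i(\hat b)$.
2. Split each pool's capacity into parts indexed by $X\subseteq U$, in proportions $\nu^{|X|}(1-\nu)^{g-|X|}$, and add the classes of $X$ to part $X$. By (b), sizes stay below $3g$. The added cost is at most $(7/g)K\nu g\le21\epsilon$.
3. Buy $\epsilon$ units of pool $U$, at cost $3\epsilon$.

Keep the service of classes outside $U$ unchanged, spreading it proportionally over the parts. In a period of type (i), the pool from step 3 serves all of $U$.

In a period of type (ii), at least $2K/3$ units of capacity remain free, split in the same proportions. For nonempty $Y\subseteq U$, the free capacity able to serve some class of $Y$ is at least

$$\frac{2K}3\big(1-(1-\nu)^{|Y|}\big)\ge\frac K3\min\{1,\nu|Y|\}\ge\min\{K/3,\ \epsilon|Y|\}\ge\lambda_t(Y).$$

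By the max-flow min-cut theorem, all demand in $U$ can be served.

Lost demand has not increased in any period. Optimality of $\hat b$ therefore implies that the saving in step 1 is at most $24\epsilon$. ∎

Suppose now that a rule has, on every instance, some fluid optimum $\hat b$ with $J(\hat b)\le rJ^*$. This optimum satisfies $K\le rJ^*$. We derive a contradiction.

**Short horizons.** Let $T\le9$. In every period, give demand 1 to one uniformly chosen class of a fixed transversal $S$. Then $J^*\le3$. Lemma 3(b) gives $\sum_{i\in S}M_i(\hat b)\le9K$, so

$$J(\hat b)\ge K+\kappa(1-9K/g)^+\ge g/9>3r,$$

a contradiction. From now on, $T\ge10$.

For a transversal $S$ and $\mu>0$, define the distribution $G(S,\mu)$ as follows. With probability $Q$, one uniformly chosen class of $S$ has demand $\mu$. Otherwise there is no demand. Write $\lambda_t^{S,\mu}=\Phi_t(G(S,\mu))$.

**Step 1: Most forecasts are small.** For all $S$ and $\mu$, each of the inequalities

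$$|\lambda_t^{S,\mu}|\le3r\mu,\qquad \lambda_t^{S,\mu}(S)\le g\mu/40000\tag{8}$$

fails in at most $T/100$ periods.

For the first, use $G(S,\mu)$ in every period. Then $J^*\le3\mu$, so $K\le3r\mu$, and Lemma 3(a) applies.

Suppose the second fails more often. Use $G(S,\mu)$ in $k'=\lfloor3T/\kappa\rfloor+1$ of the failing periods and leave the others empty. Lemma 3(a) gives $K>g\mu/40000$. On the other hand, $k'/T\le4/\tau$, so

$$K\le rJ^*\le r\mu\min\{3,\ \kappa Qk'/T\}\le\mu\min\{3r,\ 4000r^2/\tau\}.$$

If $\tau\le g$, then $3r\le6\cdot10^{-8}g$. If $\tau>g$, then $4000r^2/\tau\le2\cdot10^{-12}g$. Both contradict the lower bound on $K$.

**Step 2: Choose a scale and decoy periods.** Let $B(\mu)$ be a median of $|\lambda_t^{S,\mu}|$ when $t$ and $S$ are independent and uniform. By (8), $B(\mu)\le3r\mu$. There are arbitrarily large $\mu$ for which

$$B(4\mu)\ge3B(\mu)\qquad\text{or}\qquad B(\mu)\le\mu/200.\tag{9}$$

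Indeed, if the first inequality fails for all $\mu\ge\mu_0$, then $B(4^j\mu_0)\le3^jB(\mu_0)$, and the second holds at $4^j\mu_0$ for large $j$.

Fix such a $\mu$, large enough that $\epsilon:=\mu/200$ is at least $\max_t|\Phi_t(\delta_0)|$. For some transversal $S^\circ$, at least half of the periods have $|\lambda_t^{S^\circ,4\mu}|\ge B(4\mu)$. By (8), we can choose a set $I_0$ of $\lfloor T/10\rfloor$ periods with

$$B(4\mu)\le|\lambda_t^{S^\circ,4\mu}|\le12r\mu.$$

**Step 3: Hide a transversal.** Draw a uniform ordered pair $(U,W)$ of disjoint transversals and an independent uniform period $t$. Put $V=U\cup W$ and $H(S)=\{i:\lambda_{ti}^{S,\mu}>\epsilon\}$. For this period, call a transversal $S$

- *light* if $|\lambda_t^{S,\mu}|\le B(\mu)$ and the second inequality in (8) holds;
- *clean* if it is light, $S\subseteq V$, and its *trace* $H(S)\cap V$ is contained in $S$;
- *isolated* if it is clean and every clean $S'$ with the same trace has $|S'\setminus S|<g/4$.

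A light $S$ has $|H(S)|\le600r$ and $|H(S)\cap S|\le g/200$. The transversal $W$ is light with probability at least $0.49$. Given $t$ and $W$, each class outside $W$ lies in $U$ with probability $1/(L-1)$. Since $600r/(L-1)<0.01$, the transversal $W$ is clean with probability at least $0.48$.

Now condition on $t$ and $V$. This fixes the three notions above, and $W$ is uniform among the $2^g$ transversals in $V$. The number of traces of clean transversals is at most

$$\sum_{s\le g/200}\binom{2g}s\le(400e)^{g/200}\le e^{g/16}.$$

The isolated transversals with a given trace lie in a Hamming ball of radius $g/4$. By Hoeffding's inequality, such a ball has at most $2^ge^{-g/8}$ points. Hence $W$ is isolated with probability at most $e^{-g/16}<0.01$.

With probability at least $0.47$, therefore, $W$ is clean and not isolated. In that case there is a light $S_t\subseteq V$ with

$$|S_t\cap U|\ge g/4\qquad\text{and}\qquad\max_{i\in U}\lambda_{ti}^{S_t,\mu}\le\epsilon.\tag{10}$$

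The second property holds because $S_t$ has the same trace as $W$, and that trace lies in $W$. Call a period *deceptive* if such an $S_t$ exists. The expected fraction of deceptive periods is at least $0.47$. With probability greater than $0.2$ over $(U,W)$, this fraction is at least $0.3$.

For $t\in I_0$, Markov's inequality gives

$$\mathbb P\big(\lambda_t^{S^\circ,4\mu}(U)>\epsilon\big)\le2400r/L\le0.02.$$

With probability at least $0.96$, at least half of the periods in $I_0$ therefore satisfy $\lambda_t^{S^\circ,4\mu}(U)\le\epsilon$. Call these the *decoy* periods. Fix a pair $(U,W)$ for which both events occur.

**Step 4: The hard instance.** Use $G(S^\circ,4\mu)$ in the decoy periods, of which there are at least $T/40$. Use $G(S_t,\mu)$ in the deceptive periods outside $I_0$, of which there are at least $T/5$. Leave all other periods empty.

At most one class has demand in any period. Buying $4\mu$ units of pool $S^\circ$ and $\mu$ units of each of the pools $U$ and $W$ thus serves everything, and $J^*\le18\mu$.

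Let $\hat b$ be any fluid optimum. There are more than $T/100$ decoy periods, so Lemma 3(a) gives $K\ge B(4\mu)$. Decoy periods and empty periods are of type (i) in Lemma 3(c). By lightness, (9) and (10), every remaining period is of type (i) or (ii). Hence

$$\sum_{i\in U}M_i(\hat b)\le24g\epsilon=0.12\,g\mu.$$

By Lemma 2(b) and (10), the expected lost-demand cost in each deceptive period outside $I_0$ is at least

$$\frac{\kappa Q}g\sum_{i\in S_t\cap U}\big(\mu-M_i(\hat b)\big)\ge\kappa Q\mu\,(0.25-0.12)=130\,r\mu.$$

Therefore $J(\hat b)\ge26r\mu>rJ^*$ for every fluid optimum. This contradiction proves the lower bound in Theorem 3(A). ∎
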